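# Rewards from Collinearity: A Short Proof of the Sequential Utility Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Shakerinava and Ravanbakhsh characterized the preferences over trajectories that are represented by expected cumulative reward, along with those represented by affine rewards and by potentials. Their proofs, and the later ones we know of, leave most of the work to the von Neumann–Morgenstern (VNM) utility theorem. We prove all three characterizations, including uniqueness, directly from the axioms. The key observation is that continuity forces every mixture-preserving map that respects indifference to take its values on a line. For a quotient map, this line is the utility scale. For a map into the plane, its intercept and slope are the reward and the reward multiplier. The usual calibration of lotteries on preference intervals and the gluing of these intervals are not needed, and no representation or separation theorem is cited.

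## 1. Introduction

Expected utility is justified by the axioms of von Neumann & Morgenstern (1947). The reward hypothesis of reinforcement learning (Sutton & Barto, 2018) asks for more, namely that the utility of a trajectory be a sum of rewards. The main theorem of Shakerinava & Ravanbakhsh (2022) says that this happens exactly when one further axiom, additivity, holds. They reach it through a chain: the VNM theorem gives a theorem on affine rewards, which is then specialized to sums.

Most of the length of this argument is in its first link, which is cited. That link cannot be bypassed, because the VNM theorem is itself the one-step case of the sequential theorems (Example 5.4). Nor does its familiar version with a best and a worst outcome suffice, because returns can be unbounded (Example 5.3). We therefore simplify the whole route from the axioms to the rewards.

Our proof rests on one remark. Among any three lotteries, the middle one is equivalent to a mixture of the other two, so the three become collinear once equivalent lotteries are identified. This supplies the utility scale, the reward recursion and uniqueness. Independence is used once, to orient the scale.

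Section 2 fixes the setting, and Section 3 proves the collinearity lemma and its two consequences. Sections 4, 5 and 6 treat affine rewards, cumulative rewards and potentials, and their proofs are independent of each other. Section 7 covers earlier work, and Section 8 compares the proofs.

## 2. Background

We use the setting of Shakerinava & Ravanbakhsh (2022). A controlled Markov process (CMP) enters only through its set of states $\mathcal S$ and its set $\mathcal T$ of feasible transitions $t=(s,a,s')$. A *trajectory* is a finite sequence of transitions, each beginning where the previous one ends, and $\cdot$ denotes concatenation. The empty trajectories $\epsilon_s$ at the various states count as a single outcome $\epsilon$.

A *lottery* is a finitely supported probability distribution over trajectories (see Appendix A for infinite supports). We write $\mathcal L$ for the set of lotteries and $\mathcal L_s$ for those whose trajectories all start at $s$. If $\tau$ ends at $s$ and $L\in\mathcal L_s$, then $\tau\cdot L$ is obtained by prefixing $\tau$ to each outcome of $L$.

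A preference relation $\succsim$ on $\mathcal L$ has a strict part $\succ$ and a symmetric part $\approx$, called equivalence.

> **VNM axioms.** The following hold for any lotteries $L,M,N$.
>
> *Completeness.* $L\succsim M$ or $M\succsim L$.
>
> *Transitivity.* $L\succsim M\succsim N$ implies $L\succsim N$.
>
> *Continuity.* $L\succsim M\succsim N$ implies $M\approx pL+(1-p)N$ for some $p\in[0,1]$.
>
> *Independence.* If $0<p\le1$, then $L\succsim M\iff pL+(1-p)N\succsim pM+(1-p)N$.

As usual, independence excludes zero weight on $L$ and $M$, which would make all lotteries equivalent.

A function $u$ *represents* $\succsim$ if $L\succsim M\iff u(L)\ge u(M)$. A map $F$ from a convex set of lotteries to a real vector space is *mixture-preserving* if
$$F(pL+(1-p)M)=pF(L)+(1-p)F(M)\qquad(0\le p\le1).$$
A *linear utility* is a mixture-preserving $u:\mathcal L\to\mathbb R$ that represents $\succsim$. Its value on a lottery is then the expectation of its values on trajectories.

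A relation with a linear utility satisfies the VNM axioms, because the order $\ge$ on $\mathbb R$ does. We use this fact in each converse below.

## 3. Collinearity of Lotteries

In this section $\succsim$ satisfies the VNM axioms, and $\mathcal C$ is a nonempty convex set of lotteries.

**Lemma 3.1 (Collinearity).** *If $F$ is mixture-preserving on $\mathcal C$ and $F(L)=F(M)$ whenever $L\approx M$, then the points of $F(\mathcal C)$ are collinear.*

*Proof.* Any three members of $\mathcal C$ can be named so that $L\succsim M\succsim N$. Continuity gives $F(M)=pF(L)+(1-p)F(N)$ for some $p$. So any three points of $F(\mathcal C)$ are collinear, and hence all are. ∎

Let $V$ be the real vector space whose basis is the set of nonempty trajectories, and put $\epsilon=0$. Each lottery $\sum_i p_i\tau_i$ is now a vector, and mixtures are convex combinations. Distinct lotteries are distinct vectors, since the probability of $\epsilon$ is determined by the others.

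**Lemma 3.2 (Existence).** *There is a linear utility $u$ with $u(\epsilon)=0$.*

*Proof.* Define
$$I=\operatorname{span}\{L-M: L\approx M\},\qquad D=\{c(L-M): c>0,\ L\succ M\}.$$
By Lemma 3.1, the image of $\mathcal L$ in $V/I$ is collinear. It contains $0$ and spans $V/I$, so $\dim V/I\le1$. Hence $I$ is the kernel of a linear map $u:V\to\mathbb R$.

It remains to choose the sign of $u$. If $L\succ M$, $L'\succsim M'$ and $0<p<1$, independence gives
$$pL+(1-p)L'\ \succ\ pM+(1-p)L'\ \succsim\ pM+(1-p)M'.$$
Taking $p=c/(c+c')$ and subtracting the last lottery from the first, we find
$$c(L-M)+c'(L'-M')\in D\qquad\text{for all }c,c'>0.$$
The case $L'\succ M'$ shows that $D$ is convex. The case $L'\approx M'$ shows that $D+I\subseteq D$, because by symmetry of $\approx$ every element of $I$ is a finite sum of such terms $c'(L'-M')$. Since $0\notin D$, it follows that $D\cap I=\emptyset$.

Thus $u(D)$ is a convex subset of $\mathbb R\setminus\{0\}$. Replacing $u$ by $-u$ if necessary, we have $u>0$ on $D$. Now $L\succ M$ gives $u(L)>u(M)$, and $L\approx M$ gives $u(L)=u(M)$. By completeness, $u$ represents $\succsim$. ∎

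**Lemma 3.3 (Comparison).** *If $f,g:\mathcal C\to\mathbb R$ are mixture-preserving and both represent $\succsim$ on $\mathcal C$, then $g=b+cf$ for some $b\in\mathbb R$ and $c>0$.*

*Proof.* By Lemma 3.1, the points $(f(L),g(L))\in\mathbb R^2$ are collinear. If two of them differ, one is larger in both coordinates. So they lie on a line of finite positive slope. ∎

In particular, any two linear utilities that vanish at $\epsilon$ satisfy
$$u'=cu\quad\text{for some }c>0.\tag{1}$$

**Example 3.4.** Take one state with one loop $t$, and suppose $t\cdot t\succ t\succ\epsilon$. Continuity gives $t\approx p(t\cdot t)+(1-p)\epsilon$ with $0<p<1$, so $t-p(t\cdot t)\in I$. On the scale where $u(t)=1$, we get $u(t\cdot t)=1/p$.

## 4. Memoryless Preferences

The first sequential axiom says that a shared past has no bearing on a comparison.

> **Axiom 4.1 (Memorylessness).** If $\tau$ ends at $s$ and $L,M\in\mathcal L_s$, then $\tau\cdot L\succsim\tau\cdot M\iff L\succsim M$.

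**Theorem 4.2 (VNM⋆ utility theorem; Shakerinava & Ravanbakhsh, 2022).** *The VNM axioms and memorylessness hold if and only if, for some $r:\mathcal T\to\mathbb R$ and $m:\mathcal T\to(0,\infty)$, the recursion*
$$u(\epsilon)=0,\qquad u(t\cdot\tau)=r(t)+m(t)\,u(\tau)\tag{2}$$
*defines a linear utility. The function $r$ is unique up to a positive factor. The number $m(t)$ is unique if some trajectory that can follow $t$ is not equivalent to $\epsilon$, and is arbitrary otherwise.*

*Proof.* Assume the axioms, take $u$ from Lemma 3.2, and let $t$ end at $s$. The maps $L\mapsto u(L)$ and $L\mapsto u(t\cdot L)$ are mixture-preserving on $\mathcal L_s$. By memorylessness, both represent $\succsim$ there. Lemma 3.3 gives (2), with $r(t)$ the intercept and $m(t)$ the slope.

Conversely, iterating (2) and taking expectations gives $u(t_1\cdots t_n\cdot L)=u(t_1\cdots t_n)+m(t_1)\cdots m(t_n)\,u(L)$. This is strictly increasing in $u(L)$, so memorylessness holds.

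For uniqueness, (2) forces $r(t)=u(t)$, and it forces $m(t)=\bigl(u(t\cdot\tau)-u(t)\bigr)/u(\tau)$ for any $\tau\not\approx\epsilon$ that can follow $t$. Now apply (1). If there is no such $\tau$, then $m(t)$ only ever multiplies zero. ∎

## 5. Preferences with Cumulative Rewards

We turn to the main theorem. Its axiom allows a shared past to be exchanged even when it occurs on only one branch of each lottery.

> **Axiom 5.1 (Additivity).** Fix a state $s$, lotteries $L,M\in\mathcal L_s$ and $N,K\in\mathcal L$, and $p\in[0,1]$. The comparison
> $$p(\sigma\cdot L)+(1-p)N\ \succsim\ p(\sigma\cdot M)+(1-p)K\tag{3}$$
> has the same truth value for every trajectory $\sigma$ that ends at $s$.

Exchanging $(L,N)$ with $(M,K)$ shows that the same is true with $\approx$ in place of $\succsim$.

**Theorem 5.2 (VNM+ utility theorem; Shakerinava & Ravanbakhsh, 2022).** *The VNM axioms and additivity hold if and only if, for some $r:\mathcal T\to\mathbb R$, the recursion*
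$$u(\epsilon)=0,\qquad u(t\cdot\tau)=r(t)+u(\tau)\tag{4}$$
*defines a linear utility. The function $r$ is unique up to a positive factor.*

*Proof.* Assume the axioms, take $u$ from Lemma 3.2, and let $\tau$ follow $t$. In (3), put $L=K=\tau$, $M=N=\epsilon$ and $p=\frac12$. The two sides coincide for $\sigma=\epsilon$, so they are equivalent for $\sigma=t$:
$$\tfrac12(t\cdot\tau)+\tfrac12\epsilon\ \approx\ \tfrac12t+\tfrac12\tau.\tag{5}$$
Applying $u$ gives (4) with $r(t)=u(t)$.

Conversely, under (4) the prefix $\sigma$ adds $p\,u(\sigma)$ to the utility of each side of (3), so additivity holds. Uniqueness follows from $r(t)=u(t)$ and (1). ∎

**Example 5.3.** In Example 3.4, memorylessness gives $m(t)=(1-p)/p$. Additivity forces $p=\frac12$, and then going around the loop $n$ times has utility $n$. There is no best outcome, even in this one-state CMP.

**Example 5.4.** Let every transition lead from a state $s$ to a different state $s'$. The outcomes are $\epsilon$ and the single transitions, so they can stand for any nonempty countable set. At $s$ the only past is $\epsilon$, and at $s'$ the only future is $\epsilon$. Memorylessness therefore follows from reflexivity, and additivity from reflexivity and independence. For this CMP, Theorems 4.2 and 5.2 both reduce to the VNM theorem.

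## 6. Goal-Seeking Preferences

The last axiom describes an agent that cares only about endpoints.

> **Axiom 6.1 (Path-obliviousness).** Let $L,M\in\mathcal L_s$, $N,K\in\mathcal L$ and $p\in[0,1]$. The comparison
> $$pL+(1-p)N\ \succsim\ pM+(1-p)K\tag{6}$$
> keeps its truth value when $L,M$ are replaced by lotteries $\tilde L,\tilde M$ that start at a common state and have the same respective final-state distributions.

As before, the same then holds for $\approx$.

**Theorem 6.2 (VNM† utility theorem; Shakerinava & Ravanbakhsh, 2022).** *Suppose every state can be reached from a state $s_0$. The VNM axioms and path-obliviousness hold if and only if, for some $\phi:\mathcal S\to\mathbb R$, the formula*
$$u(\tau)=\phi(s')-\phi(s)\qquad(\tau\text{ leading from }s\text{ to }s')\tag{7}$$
*defines a linear utility. The function $\phi$ is unique up to a positive affine transformation.*

*Proof.* For each $s$, fix a trajectory $\sigma_s$ from $s_0$ to $s$. Assume the axioms, take $u$ from Lemma 3.2, and let $\tau$ lead from $s$ to $s'$. The sides of (6) coincide when $L=K=\sigma_{s'}$, $M=N=\sigma_s$ and $p=\frac12$. Replacing $L$ by $\tau$ and $M$ by $\epsilon_s$ gives
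$$\tfrac12\tau+\tfrac12\sigma_s\ \approx\ \tfrac12\epsilon+\tfrac12\sigma_{s'}.$$
Applying $u$ gives (7) with $\phi(s)=u(\sigma_s)$.

Conversely, under (7) the common starting state cancels from $u(L)-u(M)$. This difference then depends only on the two final-state distributions, so path-obliviousness holds. Uniqueness follows from $\phi(s)=\phi(s_0)+u(\sigma_s)$ and (1). ∎

## 7. Related Works

The conclusions of Lemmas 3.2 and 3.3 make up the theorem of von Neumann & Morgenstern (1947). Its standard proof measures each lottery against mixtures of a better and a worse one, and then reconciles the scales obtained on different preference intervals (Herstein & Milnor, 1953; Fishburn, 1970, Chapter 8). Li (2025) formalizes this calibration argument for finitely many outcomes. Uniqueness is commonly proved by a separate three-case computation, as in Hosoya (2023, Lemma 1).

The geometric viewpoint is also classical. Parallel indifference hyperplanes appear in Marschak (1950), and Bauch (2025) replaces continuity by the assumption that some equivalent lotteries span a hyperplane. The closest predecessor of our proof is Hausner (1954), who identifies equivalent lotteries and embeds the result in an ordered vector space. The cone of preferred differences, and its convexity under independence, are standard in the study of incomplete preferences (Aumann, 1962; Dubra et al., 2004; McCarthy et al., 2021). We borrow both the quotient and the cone. What we add is the use of Lemma 3.1 to bound the dimension before any order is placed on the quotient, and its reuse for the recursion and for uniqueness. We have not seen the argument in this form, although so elementary a remark may have been made before.

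In sequential decision making, Pitis (2019) derived a recursion with a variable discount factor from axioms on preferences. Theorems 4.2, 5.2 and 6.2 are Theorems 4.2, 5.1 and 6.2 of Shakerinava & Ravanbakhsh (2022). From their proofs we keep the comparison of $u(L)$ with $u(t\cdot L)$, the routine converses, and the equivalence (5), a general form of which they attribute to Meyer (1976).

Bowling et al. (2023) take a discounted form of (5) as an axiom, temporal $\gamma$-indifference, and relate it to memorylessness and additivity. It gives the recursion directly from a VNM utility, without passing through affine rewards. This is the shortest earlier route we know, and the last step of our proof of Theorem 5.2 is the same. Shakerinava et al. (2025) drop continuity and obtain lexicographic rewards. These works build on the VNM theorem or on Hausner's theorem.

## 8. Discussion

The table compares our proof of Theorem 5.2 with the shortest earlier route, once the standard proof of the VNM theorem is written into it.

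| Task | Earlier route | This paper |
|---|---|---|
| Assign numbers | Prove that mixtures are strictly monotone in the weight, deduce that calibrating weights are unique, and calibrate on an interval | Lemma 3.1 in $V/I$ |
| Prove linearity | Substitute calibrating lotteries into mixtures | Holds by construction |
| Match the order | Apply monotonicity | $D$ is convex and misses $I$ |
| Allow unbounded returns | Normalize on each interval, prove agreement on overlaps, and glue | Not needed |
| Prove uniqueness | Separate computation by cases | Lemma 3.1 in $\mathbb R^2$ |
| Obtain the sum | Apply $u$ to (5) | The same |

Compared with proofs through ordered vector spaces or cones, ours needs no embedding of an Archimedean order in $\mathbb R$ and no separating hyperplane. It takes no limit or supremum, and it does not use countability of the states or actions.

For a reader who grants the VNM theorem, the remaining deduction was already a few lines long, and we claim no real saving there. The saving is in the complete argument, which for the main theorem now consists of the three lemmas of Section 3 and the equivalence (5).

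## A. Lotteries with Infinite Support

Shakerinava & Ravanbakhsh (2022) write a general lottery as a finite mixture, and Bowling et al. (2023) require finite support explicitly. Without a further axiom, this convention is necessary if utility is to be an expectation.

To see this, take the CMP of Example 5.4 with transitions $t_1,t_2,\dots$ and admit all distributions. With $\epsilon=0$, the lotteries span $\ell^1$. By the axiom of choice, some nonzero linear functional on $\ell^1$ vanishes on all finitely supported sequences. Ranking lotteries by it satisfies the VNM axioms, and hence memorylessness and additivity. Every trajectory is equivalent to $\epsilon$, but some lottery is not, so no expectation represents this ranking.

The rest of the statement survives. Let $V$ be the span of all distributions, read "linear" as mixture-preserving only, and let $\tau$ in (2), (4) and the condition on $m(t)$ range over the lotteries that can follow $t$. The proofs of Lemmas 3.1–3.3 and of Theorems 4.2 and 5.2 then apply as written, and characterize the existence of a linear utility satisfying (2) or (4).
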